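\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[a4paper,hscale=0.7,vscale=0.75,centering]{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A variance bound for sequential MCMC]{A short proof of the
Eberle--Marinelli variance bound for sequential Markov Chain Monte Carlo
methods}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the non-asymptotic variance bound
of Eberle and Marinelli for particle approximations of evolving probability
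measures. The original proof goes through an a priori estimate in an
auxiliary $L^p$ space. We replace this step by Gronwall's inequality for one
scalar function. The bound follows with the original constants and under
weaker assumptions. In particular, it holds for all $p\geq 2$, and not only
for $p>4$. We also deduce the explicit form of the bound under Poincar\'e and
logarithmic Sobolev inequalities.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Evolving probability measures}
Let $S$ be a finite set, and let $\mu_t$, $t\geq0$, be probability measures
on $S$ whose weights $\mu_t(x)$ are strictly positive and continuously
differentiable in $t$. We write $\ip{f}{\nu}=\sum_x f(x)\nu(x)$ and
\[
H_t(x):=-\frac{\partial}{\partial t}\log\mu_t(x).
\]
Conservation of mass gives
\begin{equation}\label{eq:centered}
\ip{H_t}{\mu_t}=0 .
\end{equation}
Sequential Markov Chain Monte Carlo (MCMC) methods estimate the integrals
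$\ip{f}{\mu_t}$ by a population of particles that follows the measures as
they change. Eberle and Marinelli \cite{EM} bounded the mean square error of
such a method, for a fixed number of particles, in terms of $L^p$ norms of
Feynman--Kac propagators. The purpose of this note is to give a simpler proof
of their main result, \cite[Theorem 2.5]{EM}.

\subsection{Particle system approximation}
Let $\LL_t$ be Markov generators on $S$ such that
$\mu_t(x)\LL_t(x,y)=\mu_t(y)\LL_t(y,x)$, and let $\lambda_t\geq0$. Both
depend continuously on $t$. The particle system is the Markov process $X_t^N$
on $S^N$ with initial law $\mu_0^{\otimes N}$ and generators
\begin{equation}\label{eq:generator}
\LL_t^N\varphi(x)=\lambda_t\sum_{i=1}^N\LL_t^{(i)}\varphi(x)
+\frac1N\sum_{i,j=1}^N\big(H_t(x_i)-H_t(x_j)\big)^+
\big(\varphi(x^{i\to j})-\varphi(x)\big).
\end{equation}
Here $\LL_t^{(i)}$ is $\LL_t$ acting on the $i$-th coordinate, and
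$x^{i\to j}$ is obtained from $x$ by overwriting $x_i$ with $x_j$. Set
\[
\eta_t^N:=\frac1N\sum_{i=1}^N\delta_{X_{t,i}^N},\qquad
W_t:=\exp\Big(-\int_0^t\ip{H_s}{\eta_s^N}\,ds\Big),\qquad
\nu_t^N:=W_t\,\eta_t^N .
\]
The estimator of $\ip{f}{\mu_t}$ to be studied is $\ip{f}{\nu_t^N}$.

\subsection{Non-asymptotic error bounds}
The martingale analysis of such systems is due to Del Moral and Miclo
\cite{MM}; see also Rousset \cite{Rou}. Explicit $L^p$ bounds were obtained
in \cite{EM}, and Schweizer \cite{Sch} carried the method over to discrete
time. Other finite sample bounds in discrete time can be found in
\cite{CDG,LS,MMS}. We know of no proof of \cite[Theorem 2.5]{EM} other than
the original one.

That proof writes the variance at time $t$ as an integral over $s\in[0,t]$ of
quadratic expressions in $\nu_s^N$. These involve squares of test functions,
so that integrability is lost. For $s\leq t-\delta$ the loss is made up for
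by the smoothing of the propagator from $s$ to $t$. The difficulty is the
last interval $[t-\delta,t]$, where no smoothing is available. It is treated
in \cite[Lemmas 4.2--4.4]{EM} in three stages:
\begin{itemize}
\item a rough estimate of the integrand, which loses a factor $N$;
\item a first pass through the whole argument, which shows that the error is
less than one when $N$ is large enough;
\item a second estimate of the integrand, which uses this a priori bound at
an auxiliary exponent $\tilde p\leq p/2$.
\end{itemize}
The condition $p>4$ and the hypothesis involving $\tilde p$ come from this
detour.

The proof below needs none of these stages. With $q_{s,t}$ denoting the
propagator, consider the scalar function
\[
m(s)=\E\big[\ip{1}{\nu_s^N}\ip{q_{s,t}(f^2)}{\nu_s^N}\big].
\]
By the Cauchy--Schwarz inequality, $m$ dominates every term that arises on
the last interval. Since $q_{s,t}(f^2)$ is non-negative, $m$ grows at most at
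the exponential rate $\max|H_s|$. The whole interval therefore contributes at
most $2m(t-\delta)$, and $m(t-\delta)$ involves only times at which smoothing
is available.

We keep from \cite{EM} the splitting at $t-\delta$, the covariance estimate
for earlier times (with one constant improved), and the final absorption of
the error term. The moment formulas of Section \ref{sec:moments} are also
essentially those of \cite{MM} and \cite[Section 3]{EM}. We obtain them more
directly by differentiating a sum over pairs of distinct particles, a device
familiar from \cite{CDG,DPR}.

\subsection{Outline}
The results are stated in Section \ref{sec:results}. Section
\ref{sec:moments} contains the only lemma needed for the variance bound,
which is then proved in Section \ref{sec:proof}. The application under
functional inequalities is proved in Section \ref{sec:lsi}. No result of
\cite{EM} or \cite{JMAA} is used without proof. References to these two
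papers follow the numbering of their arXiv versions.

\section{Main results}\label{sec:results}

\subsection{Feynman--Kac propagators}
Fix $t_0\geq0$, and let $\omega:=\sup_{s\leq t_0}\osc(H_s)$, where
$\osc(h)=\max h-\min h$. All times below lie in $[0,t_0]$. By
\eqref{eq:centered},
\begin{equation}\label{eq:osc}
\max|H_s|\leq\max H_s^++\max H_s^-\leq\omega .
\end{equation}
For $f:S\to\R$ and $s\leq t$, define $q_{s,t}f$ by
\begin{equation}\label{eq:backward}
-\frac{\partial}{\partial s}q_{s,t}f=(\lambda_s\LL_s-H_s)\,q_{s,t}f,
\qquad q_{t,t}f=f .
\end{equation}
Then $q_{s,t}=q_{s,u}q_{u,t}$ for $s\leq u\leq t$. The Feynman--Kac formula
reads
\[
q_{s,t}f(x)=\E_{s,x}\big[e^{-\int_s^tH_u(Y_u)\,du}f(Y_t)\big],
\]
where $Y$ is the chain with generators $\lambda_u\LL_u$. Thus $q_{s,t}$
preserves positivity and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
(q_{s,t}f)^2\leq q_{s,t}1\cdot q_{s,t}(f^2)
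\leq e^{\omega(t-s)}\,q_{s,t}(f^2).
\end{equation}
Moreover, $\ip{q_{s,t}f}{\mu_s}$ has derivative zero in $s$, because
$\mu_s\LL_s=0$ and $\partial_s\mu_s=-H_s\mu_s$. Hence
\begin{equation}\label{eq:inv}
\ip{q_{s,t}f}{\mu_s}=\ip{f}{\mu_t}.
\end{equation}

\subsection{The variance bound}
We use the notation of \cite{EM}. Let $p\in[2,\infty[$ and $q\in[p,\infty]$,
and define $r\in[p,\infty]$ by $p^{-1}=q^{-1}+r^{-1}$. The worst mean square
error up to time $t$ is
\[
\varepsilon_t^{N,p}:=\sup\Big\{\E\big[|\ip{f}{\nu_s^N}-\ip{f}{\mu_s}|^2\big]
\ \Big|\ s\in[0,t],\ \|f\|_{L^p(\mu_s)}\leq1\Big\}.
\]
It is finite, since $S$ is finite and $W_s\leq e^{\omega s}$. The smoothing
of the propagators is measured by
\begin{align*}
C_{s,t}(p,q)&:=\max\big(1,\ \|q_{s,t}\|_{L^p(\mu_t)\to L^{2r}(\mu_s)},\
\|q_{s,t}\|_{L^{p/2}(\mu_t)\to L^{p}(\mu_s)}\big),\\
\bar C_t(p,q,\delta)&:=\sup_{u\in[0,t]}\int_0^{(u-\delta)^+}
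\|H_s\|_{L^q(\mu_s)}\,C_{s,u}(p,q)^2\,ds .
\end{align*}
Finally, let
\begin{align*}
V_{s,t}(f)&:=-\ip{H_s(q_{s,t}f)^2}{\mu_s}
+\iint|H_s(x)|\big(q_{s,t}f(y)-q_{s,t}f(x)\big)^2\mu_s(dx)\,\mu_s(dy),\\
v_t(p)&:=\sup\Big\{\int_0^uV_{s,u}(f)\,ds\ \Big|\ u\in[0,t],\
\|f\|_{L^p(\mu_u)}=1\Big\}.
\end{align*}

\begin{thm}\label{thm:main}
Let $p\in[2,\infty[$ and $q\in[p,\infty]$, and let $\delta>0$ satisfy
$7\omega\delta\leq1$. Then, for all $N\geq1$, $t\in[0,t_0]$ and $f:S\to\R$,
\begin{equation}\label{eq:main1}
\begin{split}
N\,\E\big[|\ip{f}{\nu_t^N}-\ip{f}{\mu_t}|^2\big]\leq{}&
\var_{\mu_t}(f)+\int_0^tV_{s,t}(f)\,ds\\
&+\|f\|_{L^2(\mu_t)}^2
+7\,\bar C_t(p,q,\delta)\,\varepsilon_t^{N,p}\,\|f\|_{L^p(\mu_t)}^2 .
\end{split}
\end{equation}
If $N\geq25\,\bar C_t(p,q,\delta)$, then
\begin{equation}\label{eq:main2}
\varepsilon_t^{N,p}\leq\big(2+v_t(p)\big)\,N^{-1}
\big(1+10\,\bar C_t(p,q,\delta)N^{-1}\big).
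\end{equation}
\end{thm}

The proof is given in Section \ref{sec:proof}.

\begin{rmk}
Theorem \ref{thm:main} contains \cite[Theorem 2.5]{EM}. That theorem asserts
\eqref{eq:main2}, and \eqref{eq:main1} with $\|f\|_{L^2(\mu_t)}$ replaced by
the larger norm $\|f\|_{L^p(\mu_t)}$. It does so for $\delta=(17\omega)^{-1}$
and under the further assumptions
\[
q>6,\qquad \frac{4q}{q-2}<p<q,\qquad
N\geq25\max\big(2,\bar C_{t_0}(p,q,\delta),\bar C_{t_0}(\tilde p,q,\delta)\big),
\]
where $\tilde p^{-1}=q^{-1}+2p^{-1}$.
\end{rmk}

\subsection{Bounds from Poincar\'e and log Sobolev inequalities}
Let $\EE_s(u):=-\ip{u\LL_su}{\mu_s}$ and
$K_t(q):=\int_0^t\|H_s\|_{L^q(\mu_s)}\,ds$. Suppose that $A_s\in\R$ and
$B_s,\gamma_s\geq0$ satisfy
\begin{align}
-\ip{H_su^2}{\mu_s}\leq A_s\,\EE_s(u),\quad
\ip{H_su}{\mu_s}^2&\leq B_s\,\EE_s(u)
&&\text{if }\ip{u}{\mu_s}=0,\label{eq:poi}\\
\ip{u^2\log|u|}{\mu_s}&\leq\gamma_s\,\EE_s(u)
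&&\text{if }\ip{u^2}{\mu_s}=1.\label{eq:ls}
\end{align}
The next result contains \cite[Theorem 2.6]{EM}.

\begin{thm}\label{thm:lsi}
Let $4\leq p<q\leq\infty$ and
$a:=\log\max\big(\frac{2r-1}{p-1},\frac{2p-2}{p-2}\big)$. Assume that
$N\geq40K_{t_0}(q)$ and
\begin{equation}\label{eq:lambda}
\lambda_s\geq\max\Big(\frac p4A_s+\frac{p(p+3)}4\,t_0B_s,\
\frac{17}4\,a\,\omega\gamma_s\Big)\qquad\text{for all }s\in[0,t_0].
\end{equation}
Then, for $t\in[0,t_0]$,
\[
\varepsilon_t^{N,p}\leq\big(2+8K_t(2)\big)\,N^{-1}\big(1+16K_t(q)N^{-1}\big).
\]
\end{thm}

The proof is given in Section \ref{sec:lsi}.

\section{Moments of weighted empirical averages}\label{sec:moments}

Fix $t\in[0,t_0]$ and $f:S\to\R$. For $s\in[0,t]$ put
\[
g_s:=q_{s,t}f,\qquad k_s:=q_{s,t}(f^2),\qquad
m(s):=\E\big[\ip{1}{\nu_s^N}\ip{k_s}{\nu_s^N}\big].
\]
We drop the index $s$ from $g_s$, $k_s$ and $H_s$ when no confusion can
arise. For a non-negative measure $\nu$ on $S$, let
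\begin{align}
Q_s(\nu)&:=\iint\Big[|H(x)|\big(g(y)-g(x)\big)^2
+\big(H(y)-H(x)\big)g(x)^2\Big]\,\nu(dx)\,\nu(dy)\nonumber\\
&\phantom{:}=2\ip{H^+}{\nu}\ip{g^2}{\nu}+2\ip{1}{\nu}\ip{H^-g^2}{\nu}
-2\ip{|H|g}{\nu}\ip{g}{\nu}.\label{eq:Q}
\end{align}
By \eqref{eq:centered}, $Q_s(\mu_s)=V_{s,t}(f)$.

\begin{lemma}\label{lem:moments}
We have $\E[\ip{f}{\nu_t^N}]=\ip{f}{\mu_t}$, and
\begin{gather}
m(0)=\ip{f^2}{\mu_t},\qquad
m'(s)=-\E\big[\ip{H_s}{\nu_s^N}\ip{k_s}{\nu_s^N}\big],\label{eq:m}\\
N\var\big(\ip{f}{\nu_t^N}\big)\leq m(t)-\ip{f}{\mu_t}^2
+\int_0^t\E\big[Q_s(\nu_s^N)\big]\,ds.\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
Regard $\eta=N^{-1}\sum_i\delta_{x_i}$ as a function of $x\in S^N$, and write
$D=\partial_s+\LL_s^N$. If $\varphi_s(x)$ is continuously differentiable in
$s$, then Dynkin's formula and the product rule give, for $n=1,2$,
\begin{equation}\label{eq:dynkin}
\frac d{ds}\E\big[W_s^n\,\varphi_s(X_s^N)\big]
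=\E\big[W_s^n\,\big(D\varphi_s-n\ip{H}{\eta}\varphi_s\big)(X_s^N)\big].
\end{equation}
For $h:S\to\R$, \eqref{eq:generator} and the identity $z^+-(-z)^+=z$ yield
\begin{align}
\LL_s^N\ip{h}{\eta}&=\lambda_s\ip{\LL_sh}{\eta}
+\iint\big(H(x)-H(y)\big)^+\big(h(y)-h(x)\big)\,\eta(dx)\,\eta(dy)\nonumber\\
&=\ip{(\lambda_s\LL_s-H)h}{\eta}+\ip{H}{\eta}\ip{h}{\eta}.\label{eq:linear}
\end{align}
Hence $D\ip{g}{\eta}=\ip{H}{\eta}\ip{g}{\eta}$ by \eqref{eq:backward}, and
the same holds for $k$. Now \eqref{eq:dynkin} with $n=1$ and
$\varphi=\ip{g}{\eta}$ gives the first assertion, and with $n=2$ and
$\varphi=\ip{k}{\eta}$ it gives \eqref{eq:m}. In both cases the value at
$s=0$ is found from \eqref{eq:inv}.

For \eqref{eq:var} we take $n=2$ and
\[
\varphi:=N\ip{g}{\eta}^2-\ip{g^2}{\eta}=\frac1N\sum_{i\neq j}g(x_i)g(x_j).
\]
Every Markov generator $G$ on a finite set satisfies
\[
(G\psi^2-2\psi\,G\psi)(x)=\sum_yG(x,y)\big(\psi(y)-\psi(x)\big)^2 .
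\]
Let $\Gamma:=\LL_sg^2-2g\LL_sg$. Using this identity in the first line below,
and \eqref{eq:linear} and \eqref{eq:backward} in the second, we get
\begin{align*}
N D\big(\ip{g}{\eta}^2\big)&=\lambda_s\ip{\Gamma}{\eta}
+2N\ip{H}{\eta}\ip{g}{\eta}^2+J,\\
D\ip{g^2}{\eta}&=\lambda_s\ip{\Gamma}{\eta}+\ip{Hg^2}{\eta}
+\ip{H}{\eta}\ip{g^2}{\eta},
\end{align*}
where $J:=\iint(H(x)-H(y))^+(g(y)-g(x))^2\,\eta(dx)\,\eta(dy)$. On
subtracting, $\Gamma$ cancels:
\[
D\varphi-2\ip{H}{\eta}\varphi
=J+\ip{H}{\eta}\ip{g^2}{\eta}-\ip{Hg^2}{\eta}\leq Q_s(\eta).
\]
The inequality follows from $(H(x)-H(y))^+\leq H^+(x)+H^-(y)$ and the
symmetry of $(g(y)-g(x))^2$. The particles are independent at time $0$, so
$\E[\varphi_0(X_0^N)]=(N-1)\ip{f}{\mu_t}^2$. Integrating \eqref{eq:dynkin}
therefore gives
\[
N\,\E\big[\ip{f}{\nu_t^N}^2\big]-m(t)-(N-1)\ip{f}{\mu_t}^2
\leq\int_0^t\E\big[Q_s(\nu_s^N)\big]\,ds,
\]
which is \eqref{eq:var}.
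\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We may assume that $\|f\|_{L^p(\mu_t)}=1$. Write
$\varepsilon=\varepsilon_t^{N,p}$, $\bar C=\bar C_t(p,q,\delta)$ and
$\tau=(t-\delta)^+$, and let
\[
R(s):=\E\big[Q_s(\nu_s^N)\big]-V_{s,t}(f).
\]
In view of \eqref{eq:var}, the bound \eqref{eq:main1} will follow from
\begin{equation}\label{eq:goal}
m(t)+\int_0^tR(s)\,ds\leq2\ip{f^2}{\mu_t}+7\bar C\varepsilon .
\end{equation}

\smallskip
\noindent\emph{The interval $[0,\tau]$.}
Fix $s$, take all norms with respect to $\mu_s$, and let $c:=\|H\|_q$. The
form $[h_1,h_2]:=\cov(\ip{h_1}{\nu_s^N},\ip{h_2}{\nu_s^N})$ is positive
semidefinite. Since $\nu_s^N$ is unbiased, the definition of $\varepsilon$
and the Cauchy--Schwarz inequality give
\[
\big|[h_1,h_2]\big|\leq\varepsilon\,\|h_1\|_p\|h_2\|_p ,
\]
while \eqref{eq:Q}, \eqref{eq:m} and \eqref{eq:centered} give
\[
R(s)=2[H^+,g^2]+2[1,H^-g^2]-2[\,|H|g,g],\qquad m'(s)=-[H,k].
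\]
Both expressions vanish if $c=0$, so let $c>0$. By H\"older's inequality and
$p\leq\min(q,r)$, each of the first two terms of $R(s)$ is at most
$2c\varepsilon\|g\|_{2r}^2$. For the third term we use
$-4[h_1,h_2]\leq[h_1-h_2,h_1-h_2]$ with $h_1=|H|g$ and $h_2=cg$, together
with $(|H|-c)^2\leq H^2+c^2$:
\[
-2[\,|H|g,g]\leq\frac{\varepsilon}{2c}\,\big\|(|H|-c)g\big\|_p^2
\leq\frac{\varepsilon}{2c}\,\|H^2+c^2\|_{q/2}\,\|g\|_r^2
\leq c\varepsilon\|g\|_{2r}^2 .
\]
By the definition of $C_{s,t}(p,q)$, both $\|g\|_{2r}^2$ and $\|k\|_p$ are at
most $C_{s,t}(p,q)^2$. Thus $R(s)\leq5c\varepsilon C_{s,t}(p,q)^2$ and
$m'(s)\leq c\varepsilon C_{s,t}(p,q)^2$. Integrating, we obtain
\begin{equation}\label{eq:early}
\int_0^\tau R(s)\,ds\leq5\bar C\varepsilon,\qquad
m(\tau)\leq M:=\ip{f^2}{\mu_t}+\bar C\varepsilon .
\end{equation}

\smallskip
\noindent\emph{The interval $[\tau,t]$.}
Since $k\geq0$ and $-H\leq\omega$, \eqref{eq:m} gives $m'\leq\omega m$. Hence
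\[
m(s)\leq e^{\omega(s-\tau)}M\qquad\text{for }s\in[\tau,t].
\]
By \eqref{eq:Q}, \eqref{eq:osc} and
$\ip{|g|}{\nu}^2\leq\ip{1}{\nu}\ip{g^2}{\nu}$, we have
$Q_s(\nu)\leq4\omega\ip{1}{\nu}\ip{g^2}{\nu}$. Also
$-V_{s,t}(f)\leq\omega\ip{g^2}{\mu_s}$, directly from the definition. Now
\eqref{eq:CS} says that $g^2\leq e^{\omega(t-s)}k$, and
$\ip{k}{\mu_s}=\ip{f^2}{\mu_t}\leq M$. Therefore
\[
R(s)\leq\omega e^{\omega(t-s)}\big(4m(s)+M\big)
\leq5\omega e^{\omega\delta}M .
\]
As $\omega\delta\leq1/7$ and $e^{1/7}\leq7/6$, it follows that
\begin{equation}\label{eq:late}
m(t)+\int_\tau^tR(s)\,ds\leq e^{\omega\delta}(1+5\omega\delta)\,M
\leq\frac76\cdot\frac{12}7\,M=2M .
\end{equation}
Adding \eqref{eq:late} to the first inequality in \eqref{eq:early} gives
\eqref{eq:goal}. This proves \eqref{eq:main1}.

\smallskip
\noindent\emph{The uniform bound.}
Both $\varepsilon_t^{N,p}$ and $\bar C_t(p,q,\delta)$ are non-decreasing in
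$t$. Taking the supremum in \eqref{eq:main1} over all times up to $t$ and all
functions of norm one, we get
\[
N\varepsilon\leq2+v_t(p)+7\bar C\varepsilon .
\]
This implies \eqref{eq:main2}, because $\varepsilon<\infty$ and
$(1-7z)^{-1}\leq1+10z$ for $z=\bar C/N\in[0,1/25]$. \qed

\section{Proof of Theorem \ref{thm:lsi}}\label{sec:lsi}

If $\omega t_0=0$, then $v_t(p)$ and $\bar C_t(p,q,\delta)$ vanish, and the
claim is \eqref{eq:main2}. We therefore assume $\omega t_0>0$ and set
$\delta:=2/(17\omega)$, so that $7\omega\delta\leq1$. The following lemma is
a version of \cite[Theorems 6 and 11]{JMAA}. Its proof follows the
computations there, which adapt the argument of Gross \cite{Gross}, but it
needs no induction or interpolation in $p$.

\begin{lemma}\label{lem:prop}
Assume \eqref{eq:lambda}, and let $t\leq t_0$ and $f:S\to\R$.
\begin{itemize}
\item[(i)] If $s\leq t$, then
$\|q_{s,t}f\|_{L^p(\mu_s)}\leq e^{1/9}\|f\|_{L^p(\mu_t)}$.
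\item[(ii)] If $t\geq\delta$ and $1<p_1\leq p_2\leq1+e^a(p_1-1)$, then
\[
\|q_{t-\delta,t}f\|_{L^{p_2}(\mu_{t-\delta})}
\leq e^{2/17}\|f\|_{L^{p_1}(\mu_t)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By positivity of $q_{s,t}$ and continuity we may assume that $f>0$, so that
$g=q_{s,t}f>0$. For a continuously differentiable exponent $\rho=\rho(s)>1$,
let
\[
F(s):=\log\|g\|_{L^\rho(\mu_s)},\qquad
u:=g^{\rho/2}\big/\ip{g^\rho}{\mu_s}^{1/2}.
\]
Then $\ip{u^2}{\mu_s}=1$. By \eqref{eq:backward} and
$\partial_s\mu_s=-H\mu_s$,
\[
-F'=-\frac{2\rho'}{\rho^2}\ip{u^2\log u}{\mu_s}
+\lambda_s\frac{\ip{g^{\rho-1}\LL_sg}{\mu_s}}{\ip{g^\rho}{\mu_s}}
-\frac{\rho-1}{\rho}\ip{Hu^2}{\mu_s}.
\]
For $\alpha,\beta>0$, the Cauchy--Schwarz inequality applied to
$\int_\alpha^\beta z^{\rho/2-1}dz$ gives the standard estimate
\[
(\beta-\alpha)(\beta^{\rho-1}-\alpha^{\rho-1})
\geq\frac{4(\rho-1)}{\rho^2}\big(\beta^{\rho/2}-\alpha^{\rho/2}\big)^2 .
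\]
Take $\alpha=g(x)$ and $\beta=g(y)$, and sum against
$\frac12\mu_s(x)\LL_s(x,y)$. By detailed balance, this yields
$-\ip{g^{\rho-1}\LL_sg}{\mu_s}\geq4(\rho-1)\rho^{-2}\EE_s(g^{\rho/2})$. Hence
\begin{equation}\label{eq:gross}
-F'\leq-\frac{2\rho'}{\rho^2}\ip{u^2\log u}{\mu_s}
-\frac{4(\rho-1)}{\rho^2}\lambda_s\EE_s(u)
-\frac{\rho-1}{\rho}\ip{Hu^2}{\mu_s}.
\end{equation}

(i) Let $\rho\equiv p$. We apply \eqref{eq:poi} to $u-\ip{u}{\mu_s}$ and use
\eqref{eq:centered} and $0\leq\ip{u}{\mu_s}\leq1$. This gives
\[
-\ip{Hu^2}{\mu_s}\leq A_s\EE_s(u)+2\sqrt{B_s\EE_s(u)}
\leq\big(A_s+(p+3)t_0B_s\big)\EE_s(u)+\frac1{(p+3)t_0}.
\]
By \eqref{eq:lambda}, the coefficient of $\EE_s(u)$ on the right is at most
$4\lambda_s/p$. Thus \eqref{eq:gross} gives
\[
-F'\leq\frac{p-1}{p(p+3)t_0}\leq\frac1{9t_0},
\]
where the last step amounts to $(p-3)^2\geq0$. Integrate over $[s,t]$.

(ii) Let $\rho(s)=1+(p_1-1)e^{a(t-s)/\delta}$, so that
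$-2\rho'=17a\omega(\rho-1)$. By \eqref{eq:ls} and \eqref{eq:lambda}, the
first two terms on the right of \eqref{eq:gross} have a non-positive sum.
Hence $-F'\leq\omega$. Integrate over $[t-\delta,t]$, and note that
$\rho(t-\delta)\geq p_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
By the choice of $a$, Lemma \ref{lem:prop}(ii) applies with
$(p_1,p_2)=(p,2r)$ and with $(p_1,p_2)=(p/2,p)$. For $t-s\geq\delta$, the
factorizations
\[
q_{s,t}=q_{s,s+\delta}\,q_{s+\delta,t}=q_{s,t-\delta}\,q_{t-\delta,t}
\]
and both parts of the lemma give $C_{s,t}(p,q)^2\leq e^{2/9+4/17}<8/5$.
Therefore
\[
\bar C_t(p,q,\delta)\leq\tfrac85K_t(q)\leq N/25 .
\]
Next, by \eqref{eq:Q}, H\"older's inequality, $p\geq4$ and Lemma
\ref{lem:prop}(i),
\[
V_{s,t}(f)\leq6\,\|H_s\|_{L^2(\mu_s)}\|q_{s,t}f\|_{L^4(\mu_s)}^2
\leq6e^{2/9}\,\|H_s\|_{L^2(\mu_s)}\|f\|_{L^p(\mu_t)}^2 .
\]
Since $6e^{2/9}<8$, we get $v_t(p)\leq8K_t(2)$. It remains to insert these
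two bounds into \eqref{eq:main2}.
\end{proof}

\begin{rmk}
(i) The normalization \eqref{eq:ls} is that of \cite{EM}, whereas the log
Sobolev constant in \cite[Theorem 11]{JMAA} corresponds to $2\gamma_s$. This
is why we take $\delta=2/(17\omega)$ and not $1/(17\omega)$. The larger range
of $\delta$ in Theorem \ref{thm:main} lets us keep the factor $17/4$ in
\eqref{eq:lambda}.

(ii) In \cite[Section 2.5]{EM}, $S$ is split into components $S_i$ that are
not connected by $\LL_t$, and the norms are replaced by
$\max_i\|f\|_{L^p(\mu_s(\cdot|S_i))}$. Section \ref{sec:proof} applies to
these norms without change. On $S_i$, the operator $q_{s,t}$ is
$\mu_t(S_i)/\mu_s(S_i)$ times the propagator of the conditioned measures, so
Lemma \ref{lem:prop} can be used on each component. In the notation of
\cite{EM}, this gives the local bound of \cite[Theorem 2.10]{EM} for
$N\geq40\tilde K_{t_0}(q)\tilde M_{t_0}^2$. That extension is stated there
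without the factor $\tilde M_{t_0}^2$ in the condition on $N$, and we do not
prove it in that form.
\end{rmk}

\end{document}
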